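\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\ERASE}{\operatorname{ERASE}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\definition}{\textit}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\title{The number of edits needed to erase a noisy overlap between words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a uniformly random word of length $n$ over a fixed alphabet, and make a
copy in which each symbol is independently kept with probability $\rho$ and
resampled otherwise. Making the two words independent takes order $\rho n$
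substitutions. We prove that if insertions and deletions are allowed, then for
small $\rho$ and large $n$ the least expected number of edits has order
$\rho^2\sqrt{\log(1/\rho)}\,n$. It follows that the expected length of the
longest common subsequence, per symbol, has no linear response to weak
correlation, and that the same holds for every score that changes by a bounded
amount under one edit. The result also determines, up to a constant factor, how
many adversarial edits a test for such a similarity can tolerate.
\end{abstract}

\section{Introduction}
All words in this paper are over finite alphabets. The symbols of a word $U$
are $U[0],U[1],\dotsc$, and $\LCS(U,U')$ is the greatest length of a word that
is a subsequence of both $U$ and $U'$. For two words of the same length $n$,
put
\[
d(U,U')\eqdef n-\LCS(U,U').
\]
Then $2d(U,U')$ is the least number of insertions and deletions that turn $U$
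into $U'$. For example, \textsf{abcde} and \textsf{bcdea} differ in every
position, but their distance is~$1$.

Let $L_n$ be the LCS length of two independent uniform words in $[k]^n$, where
$[k]=\{1,\dotsc,k\}$ and $k\ge2$. Chv\'atal and Sankoff~\cite{CS} showed that
$\E[L_n]/n$ tends to a limit~$\gamma_k$. Bukh and Hogenson~\cite{BH} considered
instead two random words $V,W$ in which the last $\ell$ symbols of $V$ are the
first $\ell$ symbols of $W$. They proved that the LCS length is about
$\max(\ell,\gamma_kn)$. Their motivation was to decide whether two fragments of
DNA have a common origin.

Related fragments are seldom exact copies. Say that $V$ and $W$ have a
\definition{$\rho$-overlap} of length $\ell$ if they are generated as above,
after which each symbol of $W$ is independently kept with probability $\rho$
and otherwise replaced by a uniform symbol. For $\ell=n$, superadditivity gives
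a limit
\[
\gamma_k(\rho)\eqdef\lim_{n\to\infty}\E[\LCS(V,W)]/n .
\]
Lember, Matzinger and Vollmer~\cite{LMV} studied such constants, and described
the optimal alignments of words that are closely enough related. Hwa and
L\"assig~\cite{HL} gave a physical theory of the opposite case, in which the
similarity is weak. There the best rigorous estimate we know of is
$\gamma_k(\rho)-\gamma_k=O(\rho)$, which comes from resampling the symbols that
were kept.

We ask how much of a weak overlap can be seen by \emph{any} method that is
stable under insertions and deletions. Equivalently, we ask how many edits it
takes to turn $V$ and $W$ into independent words. The same question arises in
the sequencing model of Ganguly, Mossel and R\'acz~\cite{GMR}, where an
adversary edits a given fraction of each fragment. With substitutions alone the
answer is $(1-1/k)\rho$ per symbol of the overlap, the total variation distance
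at one position. We show that with insertions and deletions it has order
$\rho^2\sqrt{\log(1/\rho)}$.

For the effect of \emph{random} errors, see~\cite{LW} on overlap detection
under substitutions, and~\cite{JP,Sun} on the information that survives random
deletions. Our edits are chosen after looking at the words, and they leave no
dependence at all.

\section{Results}
Let $P$ be a distribution on pairs of symbols, with marginals $\mu$ and $\nu$.
Its squared Hellinger distance from independence is
\[
h(P)\eqdef\sum_{a,b}\Bigl(\sqrt{P(a,b)}-\sqrt{\mu(a)\nu(b)}\Bigr)^2 .
\]
We write $(V,W)\sim P^n$ if the pairs $(V[i],W[i])$, $0\le i<n$, are
independent with distribution $P$. Define
\[
\ERASE(n,P)\eqdef\min\E\bigl[d(V,V')+d(W,W')\bigr],
\]
where the minimum is over all couplings of $(V,W)\sim P^n$ with
$(V',W')\sim(\mu\otimes\nu)^n$.

Call a function $F$ of two words of length $n$ \definition{edit-Lipschitz} if
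$|F(V,W)-F(V',W')|\le d(V,V')+d(W,W')$ always. The LCS length is
edit-Lipschitz. Up to a constant factor, so are the Levenshtein distance and
the global and local alignment scores with a fixed scoring matrix and fixed
linear or affine gap penalties. By Kantorovich duality,
\begin{equation}\label{dual}
\ERASE(n,P)=\max_{F\text{ edit-Lipschitz}}
\bigl(\E[F(V,W)]-\E[F(V',W')]\bigr).
\end{equation}

Our upper bound edits only one word, and its constant does not depend on the
alphabets.

\begin{thm}\label{upper}
There is an absolute constant $C$ with the following property. Let
$(V[i],W[i])$, $0\le i<n$, be independent pairs whose distributions $P_i$
satisfy $h(P_i)\le h$ and all have the same second marginal $\nu$. If
$0<h\le\theta\le1/2$, then there is a random word $W'\sim\nu^n$, independent of
$V$, such that
\[
\E[d(W,W')]\le C\Bigl(\theta n\sqrt{\log(1/\theta)}+\sqrt{nh/\theta}\Bigr).
\]
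\end{thm}

With $\theta=h$ and $n$ large, this is $O\bigl(h\sqrt{\log(1/h)}\bigr)$ edits
per symbol. The factor $h$ is always needed, and for weak correlation so is the
square root of the logarithm.

\begin{thm}\label{lower}
Let $P\ne\mu\otimes\nu$, and put $P_\rho\eqdef\rho P+(1-\rho)\,\mu\otimes\nu$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that
$\ERASE(n,P)\ge c\,h(P)\,n$ for all sufficiently large $n$.
\item[(b)] There is a constant $c_P>0$ such that, for every sufficiently small
$\rho>0$ and all $n\ge n_0(P,\rho)$,
\[
\ERASE(n,P_\rho)\ge c_P\,\rho^2\sqrt{\log(1/\rho)}\;n .
\]
\end{enumerate}
\end{thm}

The inequality $(\sqrt x-1)^2\le(x-1)^2$ gives $h(P_\rho)=O_P(\rho^2)$. So for
small $\rho$ and large $n$ the two theorems combine to
\[
\ERASE(n,P_\rho)=\Theta_P\Bigl(\rho^2\sqrt{\log(1/\rho)}\;n\Bigr).
\]
A $\rho$-overlap is the case in which $P$ is uniform on the pairs $(a,a)$.

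\begin{cor}\label{lcs}
Fix $k\ge2$. For $0<\rho\le1/2$,
\[
0\le\gamma_k(\rho)-\gamma_k\le C_k\,\rho^2\sqrt{\log(1/\rho)} .
\]
If $V,W\in[k]^n$ have a $\rho$-overlap of length $\ell$, then $\LCS(V,W)$ can
be coupled with $L_n$ so that
\[
\E\,|\LCS(V,W)-L_n|\le
C_k\bigl(\rho^2\sqrt{\log(1/\rho)}\;\ell+\sqrt\ell\,\bigr).
\]
If $\rho=\rho(n)$ satisfies $\rho^4n\log n\to0$, then the left side can be made
$o(\sqrt n)$.
\end{cor}

By comparison, counting the positions at which the words agree reveals a full
$\rho$-overlap as soon as $\rho^2n\to\infty$. The upper bounds in
Corollary~\ref{lcs} hold for every edit-Lipschitz function, with the same
proof. Theorem~\ref{upper} also applies when the related symbols lie along a
random alignment that is chosen independently of the symbols. In that case we
condition on the alignment, and let $V[i]$ be the partner of $W[i]$, or a blank
if it has none.

The next consequence concerns all tests, Lipschitz or not. Measure the distance
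between pairs of words by $d(V,V')+d(W,W')$. A sequence of tests
\definition{tolerates error rate $\varepsilon$} if two things hold with
probability tending to $1$ as $n\to\infty$. The test accepts every pair within
distance $\varepsilon n$ of a sample from $P_\rho^n$, and it rejects every pair
within that distance of a sample from $(\mu\otimes\nu)^n$.

\begin{cor}\label{robust}
Fix $P\ne\mu\otimes\nu$. There are constants $c'_P,C'_P>0$ such that the
following holds for every sufficiently small fixed $\rho>0$. Some sequence of
tests tolerates error rate $c'_P\rho^2\sqrt{\log(1/\rho)}$, and none tolerates
error rate $C'_P\rho^2\sqrt{\log(1/\rho)}$.
\end{cor}

By~\eqref{dual}, the order of our bound is best possible for edit-Lipschitz
functions as a class. We do not claim that it is best possible for the LCS, and
we do not decide whether $\gamma_k(\rho)>\gamma_k$ for every $\rho>0$. In
exactly solvable last passage percolation with a reinforced diagonal, the
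analogous gain is positive~\cite{BSS} but smaller than every power of the
reinforcement~\cite{SSZ}.

The proof of Theorem~\ref{upper} bends the true alignment into a path that is
too unpredictable to be found. Hiding a path in this way is an idea of
Arias-Castro, Cand\`es, Helgason and Zeitouni~\cite{ACHZ}, who built on the
unpredictable paths of~\cite{BPP}. Random shifts at many scales were used for
edit distance in~\cite{AKO}. The main new step is a coupling which has the
effect of all the random shifts while performing few of them. The shifts that
are performed at different scales are almost orthogonal. This produces the
square root of the logarithm, as it does in the matching theorem of Ajtai,
Koml\'os and Tusn\'ady~\cite{AKT}.

Below, $C$ denotes an absolute constant that may change from line to line.

\section{Tools}
\begin{lem}\label{metric}
On words of equal length, $d$ is a metric that is at most the Hamming distance.
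It is subadditive under concatenation, and it does not increase when both words
are truncated to the same length. Also
$|\LCS(V,W)-\LCS(V,W')|\le d(W,W')$.
\end{lem}
\begin{proof}
Suppose that we remove the last $t$ symbols of both words. The matched pairs of
a common subsequence that lose their symbol in the first word form a final
segment of length at most $t$. The same is true for the second word, so at most
$t$ pairs are lost in all. The other statements follow from the description of
$d$ by $d$ deletions and $d$ insertions.
\end{proof}

In particular, $\ERASE(n,P)$ is nondecreasing in $n$.

\begin{lem}[Marton's inequality, \cite{Marton}]\label{marton}
If a random word of length $m$ has relative entropy $H$ with respect to
$\nu^m$, then it can be coupled with a sample from $\nu^m$ at expected Hamming
distance at most $\sqrt{mH/2}$.
\end{lem}

\begin{lem}[Bounded differences, \cite{McD}]\label{mcd}
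If a function $F$ of independent variables changes by at most $b_i$ when the
$i$th variable is changed, then
$\Pr[F\ge\E[F]+t]\le\exp(-2t^2/\sum_ib_i^2)$ for $t>0$.
\end{lem}

\begin{lem}\label{fourth}
Let $(X_i,Y_i)$ be independent pairs of random variables with mean zero and
values in $[-1,1]$. For any real coefficients $a_{ij}$,
\[
\Bigl\|\sum_{i,j}a_{ij}\bigl(X_iY_j-\E[X_iY_j]\bigr)\Bigr\|_4
\le C\Bigl(\sum_{i,j}a_{ij}^2\Bigr)^{1/2}.
\]
\end{lem}
\begin{proof}
Independent variables $Z_i\in[-1,1]$ of mean zero satisfy
$\E(\sum b_iZ_i)^4\le3(\sum b_i^2)^2$. This handles the terms with $i=j$. The
sum of the other terms is four times the average, over all sets $S$ of indices,
of $\sum_{i\in S,\,j\notin S}a_{ij}X_iY_j$. For fixed $S$, apply the same
inequality to the $X_i$ given the $Y_j$. The fourth moment is at most
\[
3\,\Bigl\|\sum_{i\in S}\Bigl(\sum_{j\notin S}a_{ij}Y_j\Bigr)^2\Bigr\|_2^2
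\le3\Bigl(\sum_{i\in S}\Bigl\|\sum_{j\notin S}a_{ij}Y_j\Bigr\|_4^2\Bigr)^2
\le9\Bigl(\sum_{i,j}a_{ij}^2\Bigr)^2.\qedhere
\]
\end{proof}

\begin{lem}\label{atoms}
Let $v_0=1,v_1,\dotsc,v_l$ be positive integers with $v_{i+1}\le4v_i$. Let
$r_i$ be independent and uniform on $\{-N_i,\dotsc,N_i\}$, where $N_i\ge1$.
Then for every $y$,
\[
\Pr\Bigl[\sum_ir_iv_i=y\Bigr]\le\frac1{N_lv_l}\prod_{i<l}(1+2/N_i).
\]
\end{lem}
\begin{proof}
Put $q(Y,t)=\sup_y\Pr[y\le Y<y+t]/t$. Covering one interval by translates of
another gives $q(Y,t)\le(1+t'/t)\,q(Y,t')$. Let
$Y_i=r_iv_i+\dotsb+r_lv_l$. Averaging over $r_i$, we get
\[
q(Y_i,v_i)\le q\bigl(Y_{i+1},(2N_i+1)v_i\bigr)
\le(1+2/N_i)\,q(Y_{i+1},v_{i+1}).
\]
Finally, $q(Y_l,v_l)\le1/(N_lv_l)$.
\end{proof}

A \definition{window of level $i\ge1$} is an interval of $2^i$ integers that
starts at a multiple of $2^{i-1}$. The windows of level $0$ are the singletons.
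Each integer lies in at most two windows of each level. The \definition{tent}
over a window $I$ is the function
$t_I(x)\eqdef\operatorname{dist}(x,\Z\setminus I)$. We write
$\nabla f(x)=f(x)-f(x-1)$.

\begin{lem}\label{bessel}
For any finite set of windows and any real coefficients $a_I$,
\[
\Bigl\|\sum_Ia_I\nabla t_I\Bigr\|_{\ell^2(\Z)}^2\le C\sum_Ia_I^2\,|I| .
\]
\end{lem}
\begin{proof}
Let $I$ and $I'$ have levels $i\le i'$. The second difference of $t_{I'}$ has
$\ell^1$ norm $4$, and is supported on at most four points, each in or next to
$I'$. Summing by parts, we see that
$|\langle\nabla t_I,\nabla t_{I'}\rangle|\le4\cdot2^i$, and that the inner
product vanishes unless $I$ contains one of these points. So the matrix of
inner products between levels $i$ and $i'$ has a bounded number of nonzero
entries in each row and column. Its operator norm is therefore at most $C2^i$.
If $A_i^2$ is the sum of $a_I^2|I|$ over level $i$, then the left side is at
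most $C\sum_{i\le i'}2^{-(i'-i)/2}A_iA_{i'}\le C\sum_iA_i^2$.
\end{proof}

\section{Proof of Theorem~\ref{upper}}
Let $\mu_i$ be the distribution of $V[i]$, and let $Q$ be the product measure
under which $V[i]\sim\mu_i$ and $W[j]\sim\nu$. We identify distributions of
$(V,W)$ with their densities with respect to $Q$, and take norms in $L^2(Q)$
unless we say otherwise. For two densities that give $V$ the same distribution,
let $\cost(L,L')$ be the least value of $\E[d(W,W')]$ over couplings with
$V=V'$. This cost satisfies the triangle inequality, and is subadditive when
independent pairs of words are concatenated. We must bound the cost of passing
from the given distribution to $Q$.

\paragraph{Removing large densities.}
Let $p$ be the density of $P_i$ with respect to $\mu_i\otimes\nu$. Write
$p-1=u+u'$, where $u$ is the restriction of $p-1$ to the set
$\{|p-1|\le1/4\}$. Then $u^2\le5(\sqrt p-1)^2$ and
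$|u'|\le18(\sqrt p-1)^2$. For a function $f(a,b)$, let
\[
\Pi f=f-\E[f\mid a]-\E[f\mid b]+\E[f],
\]
with expectations under $\mu_i\otimes\nu$, and put $u_i=\Pi u$. Since
$|u_i|\le1$, the function $1+u_i$ is a density with marginals $\mu_i$ and
$\nu$. The map $\Pi$ is an orthogonal projection that fixes $p-1$, so
\[
\|u_i\|^2\le5h,\qquad\|p-(1+u_i)\|_1=\|\Pi u'\|_1\le72h .
\]
At the cost of $Chn$ substitutions in $W$, we may thus assume that $P_i$ has
density $1+u_i$. Note that $u_i$ has mean zero in each variable separately.

\paragraph{Planted matchings.}
We call the positions in $V$ \definition{rows} and those in $W$
\definition{columns}. A \definition{matching} is a set of edges $(i,j)$ from
rows to columns that is strictly increasing in both coordinates. For a matching
$\sigma$, put
\[
L_\sigma=\prod_{(i,j)\in\sigma}\bigl(1+u_i(V[i],W[j])\bigr),
\qquad
\wt(\sigma)=\prod_{(i,j)\in\sigma}\bigl(1+\|u_i\|^2\bigr).
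\]
Our initial density is $L_\sigma$ for the diagonal matching, and our target is
$L_\emptyset=1$. For any two matchings,
\begin{equation}\label{forest}
\E_Q[L_\sigma L_{\sigma'}]=\wt(\sigma\cap\sigma').
\end{equation}
Indeed, the edges of $\sigma\triangle\sigma'$ do not touch those of
$\sigma\cap\sigma'$. They contain no cycle, because two finite ordered sets
admit at most one increasing bijection. We can therefore integrate them out one
leaf at a time.

For a random matching $\pi$, let $L_\pi$ denote the average of $L_\sigma$ over
the distribution of $\pi$. Let $\pi+s$ be $\pi$ with $s$ added to every column.
With $\pi'$ an independent copy of $\pi$, define
\[
c_\pi(s)\eqdef\E\bigl[\wt\bigl((\pi+s)\cap\pi'\bigr)\bigr]-1\ge0,
\qquad
\kappa(\pi)\eqdef\sum_{s\in\Z}c_\pi(s).
\]
By~\eqref{forest}, we have $c_\pi(0)=\|L_\pi-1\|^2$.

\begin{lem}\label{drop}
Let $\pi^-$ be obtained from a random matching $\pi$ by removing the edges that
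end in a fixed set $S$ of columns. Then $\kappa(\pi^-)\le\kappa(\pi)$ and
$\cost(L_\pi,L_{\pi^-})\le\sqrt{|S|\,c_\pi(0)}$.
\end{lem}
\begin{proof}
The first claim holds because $\wt$ is monotone. We get $L_{\pi^-}$ from
$L_\pi$ by resampling the columns in $S$. By the chain rule, the expected
relative entropy of these columns, given all the other symbols, is at most
$\E_Q[L_\pi\log L_\pi]\le c_\pi(0)$. Apply Lemma~\ref{marton} conditionally,
and then Jensen's inequality.
\end{proof}

The next lemma merges $K$ independent pieces into one whose density is close
to~$1$.

\begin{lem}\label{spread}
There is an absolute constant $C_0$ with the following property. Let $K=2^J$,
let $R$ be a positive integer, and let $D=20RK$. Divide two words of length
$mK$ into $K$ cells, each with $m\ge6D$ consecutive rows and the same $m$
columns. For $0\le x<K$, let $\pi_x$ be a random matching in cell $x$ that
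avoids its first $3D$ and last $3D$ columns. Suppose that the $\pi_x$ are
independent and that $\kappa(\pi_x)\le\kappa\le R/C_0$. Then there is a random
matching $\pi^*$ such that
\[
c_{\pi^*}(0)\le C_0\kappa/R,\qquad\kappa(\pi^*)\le2K\kappa,
\]
and
\[
\cost\Bigl(\prod_xL_{\pi_x},\,L_{\pi^*}\Bigr)\le CRK\sqrt{J+1}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: the random shift.}
Put $R_p=\lceil2^{p/8}R\rceil$. We work in stages $j=0,\dotsc,J$. The
\definition{blocks of stage $j$} are the intervals of $2^j$ cells that start at
a multiple of $2^j$. For each window $I$ that is contained in such a block, let
$r_{j,I}$ be uniform on $\{-R_{j-i},\dotsc,R_{j-i}\}$, where $i$ is the level
of $I$. These variables are independent of each other and of the $\pi_x$.
Define
\[
f_j=\sum_{j'\le j}\sum_Ir_{j',I}\,t_I,
\qquad
\pi^*=\bigcup_x\bigl(\pi_x+f_J(x)\bigr).
\]
For each cell $x$,
\begin{equation}\label{reach}
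\sum_{j,I}|r_{j,I}|\,t_I(x)\le\sum_{j\le J}\sum_{i\le j}2\cdot2^iR_{j-i}\le D .
\end{equation}
So every shifted matching stays in its cell, and $\pi^*$ is a matching.

Fix a block $B$ of stage $j$, a cell $x\in B$, and an integer $y$ with
$\min B-1\le y<x$. Put $z=\min(x-y,\ \max B+1-x)$ and
$l=\lfloor\log_2z\rfloor$. For each $i\le l$, choose a window $I_i$ of level
$i$ that contains $x$; if $i\ge2$, choose the one that contains $x$ in its
middle half. The numbers $v_i=t_{I_i}(x)$ satisfy $v_0=1$ and
$2^{i-2}\le v_i\le2^{i-1}$ for $i\ge1$. All these windows lie in $B$, strictly
to the right of $y$. Condition on all the variables except the $r_{j,I_i}$.
This fixes $f_j$ at all cells up to $y$, and by Lemma~\ref{atoms} no value of
$f_j(x)$ has conditional probability greater than
\[
\alpha(y,x)\eqdef\frac{C}{R\,2^{j/8}z^{7/8}} .
\]
For fixed $y$, each value of $z$ occurs at most twice. Hence
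$\sum_x\alpha(y,x)\le C_1/R$ for an absolute constant $C_1$. We take
$C_0=4C_1$.

\emph{Step 2: second moments.}
Write $c_x=c_{\pi_x}$. On a block $B$ of stage $j$, the matching
$\bigcup_{x\in B}(\pi_x+f_j(x))$ has density
\begin{equation}\label{expand}
\sum_{X\subseteq B}L_X,\qquad
L_X\eqdef\E_{f_j}\prod_{x\in X}\bigl(L_{\pi_x+f_j(x)}-1\bigr).
\end{equation}
Here each factor is averaged over $\pi_x$ with $f_j$ held fixed. The function
$L_X$ depends only on the cells in $X$, and has mean zero in each of them. So
the $L_X$ are orthogonal. By~\eqref{forest},
\[
\|L_X\|^2=\E\prod_{x\in X}c_x\bigl(f_j(x)-f'_j(x)\bigr),
\]
where $f'_j$ is an independent copy of $f_j$. Let $X=\{x_1<\dotsb<x_q\}$ and
$x_0=\min B-1$. Fix $f_j'$, and remove the factors from last to first. By
Step~1, the factor at $x_t$ contributes at most $\kappa\,\alpha(x_{t-1},x_t)$.
Therefore
\begin{equation}\label{degree}
\sum_{|X|=q}\|L_X\|^2\le(C_1\kappa/R)^q\le4^{-q}.
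\end{equation}
Taking $j=J$ and summing over $q\ge1$ gives $c_{\pi^*}(0)\le C_0\kappa/R$.

Different cells use different rows, so for every $s\in\Z$,
\[
c_{\pi^*}(s)=\sum_{X\ne\emptyset}\E\prod_{x\in X}
c_x\bigl(f_J(x)-f'_J(x)+s\bigr).
\]
Remove all the factors but the first as before, and then sum the first over $s$
and $x_1$. This gives $\kappa(\pi^*)\le K\kappa\sum_{q\ge1}4^{1-q}\le2K\kappa$.

\emph{Step 3: a coupling that seldom moves.}
For an integer function $f$ on the cells, let $\tau^f$ rotate the part of $W$
in each cell $x$ cyclically to the right by $f(x)$. These maps commute and
preserve $Q$. If $|f|\le D$, then $\tau^f$ carries the distribution
$\prod_xL_{\pi_x}$ to $\prod_xL_{\pi_x+f(x)}$. So we could reach $L_{\pi^*}$ by
applying all the rotations $\tau^{r_{j,I}t_I}$ in turn. We now obtain the same
distributions while skipping most of them.

Go through the stages in order. Within a stage, treat the blocks independently,
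and take the windows of a block in any fixed order. When we come to a window
$I$, let $\omega$ be the current pair of words on its block, and let $L$ be the
density of $\omega$. Draw $r=r_{j,I}$, and write $\omega_r=\tau^{rt_I}\omega$.
Replace $\omega$ by $\omega_r$ with probability
\[
\bigl(1-L(\omega_r)/L(\omega)\bigr)^+ ,
\]
and otherwise do nothing. Because $r$ is symmetric, the new density at $\omega$
is
\[
\E_r\Bigl[L(\omega)-\bigl(L(\omega)-L(\omega_r)\bigr)^+
+\bigl(L(\omega_r)-L(\omega)\bigr)^+\Bigr]=\E_r[L(\omega_r)].
\]
This is the density that we would get by always moving. By induction, after
stage $j$ the blocks are independent with the densities~\eqref{expand}, and the
final density is $L_{\pi^*}$.

Let $j\ge1$, and let $\sum_XL_X$ be the orthogonal expansion of the density of
one block at the start of stage $j$. The block consists of two independent
blocks of stage $j-1$, so~\eqref{degree} gives
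$\sum_X2^{|X|}\|L_X\|^2\le4$. Averaging over rotations acts on each component
separately and does not increase its norm. The components with
$X\cap I=\emptyset$ are invariant under $\tau^{rt_I}$. Hence the probability of
moving at $I$ is
\[
\tfrac12\,\E_r\|L-L\circ\tau^{rt_I}\|_1\le\beta_I,\qquad\text{where}\quad
\beta_I^2\eqdef\sum_{X\cap I\ne\emptyset}\|L_X\|^2 .
\]
A set $X$ meets at most $2|X|$ windows of a given level, so
$\sum\beta_I^2\le8$ over each level. The block contains at most $2^{p+1}$
windows of level $j-p$. Over these windows, $\sum\beta_I\le4\cdot2^{p/2}$.

Let $\tilde r_{j,I}$ equal $r_{j,I}$ if we moved, and $0$ otherwise. Summing
over the $K/2^j$ blocks, we obtain
\begin{equation}\label{energy}
\E\sum_{I\text{ of level }j-p}|I|\,\tilde r_{j,I}^{\,2}
\le4KR_p^2\,2^{-p/2}\le16KR^2\,2^{-p/4}.
\end{equation}
For $j=0$ this bound is trivial. The total rotation performed is $\tau^g$,
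where $g=\sum_{j,I}\tilde r_{j,I}t_I$. Write $g=\sum_pg_p$, where $g_p$
collects the terms in which $I$ has level $j-p$. Each window occurs at most
once in $g_p$. Lemma~\ref{bessel} and~\eqref{energy} give
$\E\|\nabla g_p\|_{\ell^2}^2\le C(J+1)KR^22^{-p/4}$. The function
$\nabla g_p$ is supported on $K+1$ points, so by Cauchy--Schwarz,
\begin{equation}\label{variation}
\E\sum_x|\nabla g(x)|\le\sum_{p\ge0}CRK\sqrt{J+1}\;2^{-p/8}\le CRK\sqrt{J+1}.
\end{equation}

\emph{Step 4: from rotations to edits.}
Rotating each cell would cost about $\sum_x|g(x)|$, which is too much. Call the
first $D$ and last $D$ symbols of each cell of the original $W$
\definition{outer}, and the others \definition{inner}. By~\eqref{reach}, no
density used in Step~3 depends on the first $2D$ or last $2D$ columns of a
cell. These densities are evaluated only at rotations of the original word by
at most $D$ in each cell. Thus the procedure never reads an outer symbol. Given
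$V$, the inner symbols and $g$, the outer symbols are independent with
distribution $\nu$.

It follows that $\tau^gW$ consists of the inner subword of each cell $x$, moved
by $g(x)$, with conditionally independent $\nu$-distributed symbols in all the
other places. We build another word $W^*$ with the same description. The inner
subwords cut the rest of $W$ into gaps numbered $0,\dotsc,K$. Change the length
of gap $x$ by $\nabla g(x)$, either by deleting its last symbols or by
appending fresh samples from $\nu$. This is possible because $|g|\le D$. Then
$(V,W^*)$ has the same distribution as $(V,\tau^gW)$, namely $L_{\pi^*}$.
Moreover $d(W,W^*)\le\sum_x|\nabla g(x)|$, and~\eqref{variation} completes the
proof.
\end{proof}

\paragraph{Two applications of Lemma~\ref{spread}.}
We may assume that $\theta$ is smaller than a suitable absolute constant, since
$d\le n$. A single edge of the diagonal matching can be removed by substitution
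at cost $\|u_i\|_1/2\le\sqrt{5h}$. This proves the theorem if $n<1/\theta$, so
assume that $n\ge1/\theta$.

Let $m=\lceil1/\theta\rceil$. Let $K=2^J$ be the largest power of two with
$K^2\le\min(\theta n,1/\theta)$, and put $N=mK^2$. Then
$\min(n,\theta^{-2})/4\le N\le2n$. Pad the words with pairs that have $u_i=0$
until their length is a multiple of $N$. By Lemma~\ref{metric}, the padding can
be removed at the end. We treat each of the at most $3n/N$ segments of length
$N$ separately.

Divide a segment into $K^2$ cells of length $m$. The diagonal matching $\sigma$
of a cell has $c_\sigma(s)=0$ for $s\ne0$. As $hm\le2$, it satisfies
\[
\kappa(\sigma)\le\kappa_1\eqdef(1+5h)^m-1\le Ch/\theta .
\]
Fix an absolute integer constant $R\ge C_0\kappa_1$, and take the following
five steps. The cells are long enough for Lemma~\ref{spread} both times,
because $K\le\sqrt m$ and $m$ is large.
\begin{enumerate}
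\item Remove the edges in the first and last $60RK$ columns of each cell. This
costs $CK\sqrt h\le C$ per cell, or $CK^2$ in all.
\item Apply Lemma~\ref{spread} to each of the $K$ groups of $K$ consecutive
cells. This costs $CK^2\sqrt{J+1}$. We now have $K$ independent cells of length
$mK$, whose matchings satisfy $c_\pi(0)\le1$ and $\kappa(\pi)\le2K\kappa_1$.
\item Put $R'=2KR$, and remove the edges in the first and last $60R'K$ columns
of each new cell. By Lemma~\ref{drop}, this costs $CK$ per cell, or $CK^2$ in
all.
\item Apply Lemma~\ref{spread} to the $K$ new cells, with $R'$ in place of $R$.
This costs $CK^2\sqrt{J+1}$, and leaves a matching with
$c_\pi(0)\le Ch/\theta$.
\item Remove all the edges. By Lemma~\ref{drop}, this costs
$C\sqrt{Nh/\theta}$.
\end{enumerate}
The distribution is now $Q$. The total cost over all the segments is at most
\[
\frac{Cn}{N}\Bigl(K^2\sqrt{J+1}+\sqrt{Nh/\theta}\Bigr)
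\le C\Bigl(\theta n\sqrt{\log(1/\theta)}+\sqrt{nh/\theta}+\theta n\Bigr),
\]
which proves the theorem.\qed

\section{Proof of Theorem~\ref{lower}}
Consider a coupling of $(V,W)$ with $(V',W')\sim(\mu\otimes\nu)^n$. Choose
shortest sequences of insertions and deletions that turn $V$ into $V'$ and $W$
into $W'$. Charge a deletion to the position of the deleted symbol. Charge an
insertion to the preceding position of the original word, or to $0$ if there is
none. Let $E_i$ be the number of edits charged to $i$ in the two words
together, so that $\sum_iE_i=2d(V,V')+2d(W,W')$.

Each symbol $V[i]$ is thus replaced by a subword of $V'$, possibly empty. Let
this subword occupy the positions $[a(i),a(i+1))$, where $a(0)=0$ and $a(n)=n$.
Define $b(i)$ in the same way for $W$. Then
\[
|a(i+1)-a(i)-1|+|b(i+1)-b(i)-1|\le E_i ,
\]
and if $E_i=0$, then $V'[a(i)]=V[i]$ and $W'[b(i)]=W[i]$.

We use the following count in both parts. For fixed $A$, the number of integer
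sequences $(z_1,\dotsc,z_N)$ with $\sum|z_t|^{1/2}\le AN$ is at most
\begin{equation}\label{count}
e^{AN}\Bigl(\sum_{z\in\Z}e^{-|z|^{1/2}}\Bigr)^N=e^{O(N)} .
\end{equation}

\subsection*{Part (a)}
Let $\eta>0$ be a small absolute constant, and put
$T=\lceil2\log(1/\eta)/h(P)\rceil$. Let $\mathcal A$ be the set of pairs of
words of length $T$ that are at least as likely under $P^T$ as under
$(\mu\otimes\nu)^T$. Since $\min(x,y)\le\sqrt{xy}$,
\[
(\mu\otimes\nu)^T(\mathcal A)+P^T(\mathcal A^c)\le(1-h(P)/2)^T\le\eta .
\]
By monotonicity in $n$, it is enough to take $n=NT$ with $N$ large, and to
derive a contradiction from $\E\sum_iE_i\le N/100$.

Divide $(V,W)$ into $N$ blocks of length $T$. With probability at least $1/2$,
there are at most $N/4$ edits and at most $N/4$ blocks outside $\mathcal A$.
Then $N/2$ or more blocks in $\mathcal A$ appear unedited in $(V',W')$, in
disjoint places. These places are determined by the set of such blocks and by
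the changes in length of all the blocks. By~\eqref{count}, there are at most
$C^N$ possibilities. For each one, the probability that the indicated subwords
of $(V',W')$ all belong to $\mathcal A$ is at most $\eta^{N/2}$. So
$1/2\le C^N\eta^{N/2}$, which is false for small $\eta$.\qed

\subsection*{Part (b)}
We will find a scale at which the edited alignment is almost straight. At that
scale it has too few possible shapes to account for the correlation along it.

Since $P\ne\mu\otimes\nu$, there are functions $\varphi,\psi$ with values in
$[-1,1]$ and mean zero under $\mu,\nu$ such that
$c_0\eqdef\sum_{a,b}P(a,b)\varphi(a)\psi(b)>0$. Centered indicators of two
suitable symbols will do. We take $\psi$ to be zero at positions outside a
word.

Let $\mathcal J$ be the set of integers $j$ with
$\rho^{-2.1}\le2^j\le\rho^{-2.2}$, so that
$|\mathcal J|=\Theta(\log(1/\rho))$. We choose, in this order, a large constant
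$M$ depending on $c_0$, a small constant $\delta$, a small $\rho$, and a large
power of two $n$. It suffices to derive a contradiction from
\[
\E\sum_iE_i\le\varepsilon n,\qquad\text{where}\quad
\varepsilon\eqdef\delta\rho^2\sqrt{|\mathcal J|}.
\]

\paragraph{Choosing the scale.}
Put $g=b-a$, so that $g(0)=g(n)=0$. For a dyadic interval $I=[x,x+2^i)$, let
$s_I=(g(x+2^i)-g(x))/2^i$ be the slope of $g$ across it. Pick a uniform
position in $[0,n)$, independently of the coupling. Let $S_i$ be the slope
across the dyadic interval of length $2^i$ that contains it. Write $\E_l$ for
the average over positions within the dyadic interval of length $2^l$, with the
words held fixed.

\begin{lem}\label{scale}
There is a nonrandom $j\in\mathcal J$ such that, for all $m\ge1$ and all
$0\le i<l\le\log_2n$ with $j-m\le i$ and $l\le j+m$,
\[
\E\Bigl[\bigl(\E_l|S_i-S_l|\bigr)^{1/2}\Bigr]\le Cm\sqrt\delta\,\rho .
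\]
\end{lem}
\begin{proof}
Write $S_i=X_i^+-X_i^-$, where $X_i^\pm=\E_i[S_0^\pm]$ and $S_0^\pm$ are the
positive and negative parts of $S_0$. By Jensen's inequality, the sequence
$q_i=\E\sqrt{X_i^+}+\E\sqrt{X_i^-}$ is nondecreasing and at most
$2\sqrt\varepsilon$. Extend it to all integers $i$ by its end values. Then
\[
\sum_{j\in\mathcal J}\sum_{m\ge1}m^{-3}(q_{j+m}-q_{j-m})\le C\sqrt\varepsilon .
\]
So some $j\in\mathcal J$ has
$q_{j+m}-q_{j-m}\le Cm^3\sqrt\varepsilon/|\mathcal J|$ for every $m$.

Let $X$ stand for $X^+$ or $X^-$. As $\E_lX_i=X_l$, Cauchy--Schwarz gives
\begin{align*}
\bigl(\E_l|X_i-X_l|\bigr)^2
&\le\E_l\bigl(\sqrt{X_i}+\sqrt{X_l}\bigr)^2\cdot
\E_l\bigl(\sqrt{X_i}-\sqrt{X_l}\bigr)^2\\
&\le8X_l^{3/2}\bigl(\sqrt{X_l}-\E_l\sqrt{X_i}\bigr).
\end{align*}
Take fourth roots, apply H\"older's inequality with exponents $4/3$ and $4$,
and add the bounds for the two signs. The left side of the lemma is at most
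$C\varepsilon^{3/8}(q_l-q_i)^{1/4}\le
Cm\sqrt\varepsilon\,|\mathcal J|^{-1/4}=Cm\sqrt\delta\,\rho$.
\end{proof}

Fix this $j$, and put
\[
T=2^j,\qquad N=n/T,\qquad w=\rho^2T/M,\qquad H=\lceil\rho^{-1/4}\rceil .
\]
As $\rho\to0$ we have $w\to\infty$, $w=o(H)$, $\varepsilon T=o(H)$ and
$H^3=o(\rho T)$. The $N$ dyadic intervals of length $T$ are now called
\definition{blocks}. Define $\lambda$ at the multiples of $T$ by rounding $g$
down to a multiple of $w$, and extend it linearly in between. Put
$e=g-\lambda$.

Fix a smooth function $\Phi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$
and vanishes outside $[-3,3]$. For a block $B$, define
\[
Z_B=\sum_{i\in B}\sum_{s\in\Z}\Phi\Bigl(\frac{s+e(i)}{w}\Bigr)
\varphi(V[i])\,\psi(W[i+s]).
\]

\paragraph{The sum $Z_B$ is usually large.}
For $1\le m\le j$, let $\mathcal I_m$ be the partition of $B$ into $2^m$ equal
intervals, and put $v_m=\sum_{I\in\mathcal I_m}|I|\,|s_I-s_B|$. Call $B$
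\definition{straight} if $v_m\le10^{-5}m^6w$ for all $m$. For a uniformly
chosen block, Lemma~\ref{scale} gives $\E\sqrt{v_m}\le Cm\sqrt{\delta Mw}$. By
Markov's inequality and a sum over $m$, this block fails to be straight with
probability at most $C\sqrt{\delta M}$.

Let $B$ be straight, and let $\bar e$ be $g$ minus its chord over $B$. Then
$e-\bar e$ is affine on $B$, with values in $[0,w]$. The increment of $\bar e$
across $I$ is $|I|(s_I-s_B)$. Expanding $i-\min B$ in binary, we find
\[
\sum_{i\in B}|\bar e(i)|\le\sum_m2^{-m}Tv_m\le Tw/10 ,
\]
since $\sum_m2^{-m}m^6<10^4$. Hence $\Phi(e(i)/w)=1$ for at least $9T/10$ of
the positions $i\in B$.

For an interval $I$ and a real number $z$, put
\[
\Xi(I,z)=\sum_{i\in I}\sum_s\Phi\Bigl(\frac{s+z}{w}\Bigr)
\bigl(\varphi(V[i])\psi(W[i+s])-c_0\rho\,\mathbf 1_{s=0}\bigr).
\]
Then $Z_B\ge\frac9{10}c_0\rho T+\sum_{i\in B}\Xi(\{i\},e(i))$. The function $e$
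depends on the words, so we bound the last sum uniformly in $e$. Let $I^*$
denote the dyadic parent of $I$. The sum telescopes to
\[
\Xi\bigl(B,e(\min B)\bigr)+\sum_{m=1}^j\sum_{I\in\mathcal I_m}
\Bigl(\Xi\bigl(I,e(\min I)\bigr)-\Xi\bigl(I,e(\min I^*)\bigr)\Bigr).
\]
In the $m$th inner sum, the values of $e$ have absolute value at most
$v_m+w\le2m^6w$. The differences $|e(\min I)-e(\min I^*)|$ also add up to at
most $v_m+w$. So the whole expression is bounded in absolute value by
\[
Y_B\eqdef\sup_{|z|\le w}|\Xi(B,z)|+\sum_{m=1}^j2m^6w\,
\max_{I\in\mathcal I_m}\ \sup_{|z|\le2m^6w}|\partial_z\Xi(I,z)| ,
\]
which depends only on $V$ and $W$.

Lemma~\ref{fourth} gives $\|\partial_z^r\Xi(I,z)\|_4\le Cw^{-r}\sqrt{|I|w}$ for
$r=0,1,2$. For $r=0,1$, the same bound holds for the supremum over any fixed
interval of length $w$, because $\sup|f|\le|f(z_0)|+\int|f'|$. The $m$th
maximum in $Y_B$ involves $4m^62^m$ such suprema. Therefore
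\[
\E[Y_B]\le C\sqrt{Tw}\,\Bigl(1+\sum_{m\ge1}m^6(m^62^m)^{1/4}2^{-m/2}\Bigr)
\le C\sqrt{Tw}=\frac{C\rho T}{\sqrt M}.
\]

Call $B$ \definition{good} if it is straight, $Y_B\le c_0\rho T/4$, it is
neither the first nor the last block, and at most $H$ edits are charged to it
and its two neighbors together. The expected fraction of blocks that are not
good is at most
\[
C\sqrt{\delta M}+\frac{C}{c_0\sqrt M}+\frac2N+\frac{3\varepsilon T}{H}
\le\frac1{20}.
\]
So with probability at least $0.9$, half or more of the blocks are good. Every
good block has $Z_B\ge0.65\,c_0\rho T$.

\paragraph{Passing to the independent words.}
Put $\Psi(z)=\sum_p\Phi((p-z)/w)\,\psi(W'[p])$. For a block $B=[x,x+T)$, let
$y_B$ be $a(x)$ rounded up to a multiple of $H$. If $B$ is good, define
\[
Z'_B=\sum_{0\le t<T-2H}\varphi(V'[y_B+t])\,\Psi(z_{B,t}),
\qquad z_{B,t}=y_B+t+\lambda(x+t).
\]
The positions $y_B+t$ lie in $[a(x),a(x+T))$, so different good blocks use
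disjoint parts of $V'$. We claim that
\begin{equation}\label{transfer}
Z'_B=Z_B+O(H^3).
\end{equation}

All but $O(H^2)$ of the positions $i\in B$ have no edit within distance $4H$,
and satisfy $a(i)=y_B+t$ for some $0\le t<T-2H$. These positions also account
for all but $O(H^2)$ values of $t$. Each remaining $i$ or $t$ contributes
$O(w)$ to its sum.

For a position $i$ of the first kind, $V'[y_B+t]=V[i]$ and
$W'[b(i)+s]=W[i+s]$ for $|s|\le4H$. Also
$b(i)-z_{B,t}=g(i)-\lambda(x+t)$, which has absolute value at most $H+w$. So
the term $t$ of $Z'_B$ is the term $i$ of $Z_B$, with $\lambda(x+t)$ in place
of $\lambda(i)$. Now $|x+t-i|\le2H$, and $\lambda$ has slope $O(H/T)$ on $B$.
Each term is $O(1)$-Lipschitz in the value of $\lambda$, so the two terms
differ by $O(H^2/T)$. This proves~\eqref{transfer}.

Since $H^3=o(\rho T)$, with probability at least $0.9$ we have
\begin{equation}\label{large}
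\sum_{B\text{ good}}Z'_B\ge c_0\rho n/4 .
\end{equation}

Within a good block, the points $z_{B,t}$ are at least $1/2$ apart, and
$z_{B,t}=b(x)+t+O(H)$. The values $b(x)$ for different good blocks are at least
$T-H$ apart. So each unit interval contains $O(1)$ of the points $z_{B,t}$. The
function $\Psi$ is $O(1)$-Lipschitz, and $\E\sum_{p\in\Z}\Psi(p)^2\le Cwn$.
Hence, for an absolute constant $C_2$, with probability at least $0.9$,
\begin{equation}\label{variance}
\sum_{B\text{ good}}\sum_t\Psi(z_{B,t})^2\le C_2wn .
\end{equation}

\paragraph{Counting shapes.}
The \definition{shape} of the edits consists of the set of good blocks, the
numbers $y_B$, and the function $\lambda$. Together with $V'$ and $W'$, it
determines the left sides of~\eqref{large} and~\eqref{variance}. We claim that
with probability at least $0.8$ the shape belongs to a fixed family of size
$C_3^N$, where $C_3$ is absolute.

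There are $2^N$ sets of blocks. For consecutive blocks $B,B'$, the integer
$(y_{B'}-y_B)/H-\lfloor T/H\rfloor$ has absolute value at most
$2+\sum_{i\in B}E_i/H$. With probability at least $0.9$ there are at most $NH$
edits, and then~\eqref{count} leaves $C^N$ choices for the $y_B$.

The function $\lambda$ vanishes at $0$ and $n$, so it is determined by the
second differences of $\lambda/w$ along the multiples of $T$. The second
difference at the common endpoint of $B$ and $B'$ is an integer of absolute
value at most $2+(T/w)|s_B-s_{B'}|$. Expand $s_B-s_{B'}$ along the path from
$B$ to $B'$ in the tree of dyadic intervals. A difference $s_I-s_{I^*}$ is used
only when the common endpoint of $B$ and $B'$ is an endpoint of $I$, and so at
most twice in all. There are $2^{1-m}N$ dyadic intervals of length $2^{m-1}T$.
Lemma~\ref{scale}, with $i=j+m-1$ and $l=j+m$, now gives
\[
\E\sum_{B,B'}\Bigl(\frac Tw|s_B-s_{B'}|\Bigr)^{1/2}
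\le CN\sqrt{\delta M}\sum_{m\ge1}m2^{-m}\le N/10 .
\]
With probability at least $0.9$ the sum is at most $N$, and then~\eqref{count}
leaves $C^N$ choices for $\lambda$. This proves the claim.

Thus with probability at least $0.6$, some shape in the family uses distinct
positions of $V'$ and satisfies both~\eqref{large} and~\eqref{variance}. On the
other hand, fix a shape that uses distinct positions, and condition on a word
$W'$ for which~\eqref{variance} holds. The variables $\varphi(V'[i])$ are still
independent with mean zero. By Lemma~\ref{mcd}, the conditional probability
of~\eqref{large} is at most
\[
\exp\Bigl(-\frac{(c_0\rho n/4)^2}{2C_2wn}\Bigr)
=\exp\Bigl(-\frac{c_0^2MN}{32C_2}\Bigr).
\]
For large $M$ this is less than $C_3^{-N}/2$, and the union bound gives a
contradiction.\qed

\section{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{lcs}]
Each pair of symbols in the overlap has squared Hellinger distance at most
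$h=(k-1)\rho^2$ from independence. We may assume that $h\le1/2$, by increasing
$C_k$. Apply Theorem~\ref{upper} to the overlap, and leave the rest of $W$
alone. We get a uniform word $W'$ that is independent of $V$. So $\LCS(V,W')$
is distributed as $L_n$, and it differs from $\LCS(V,W)$ by at most $d(W,W')$.
The choice $\theta=h$ gives both displayed upper bounds. If
$\rho^4n\log n\to0$, choose instead $\theta\ge1/n$ with $h=o(\theta)$ and
$\theta=o(1/\sqrt{n\log n})$. Both terms in Theorem~\ref{upper} are then
$o(\sqrt n)$.

For the lower bound we compare blocks that do not overlap, as in~\cite{BH}.
Take $\ell=n$, cut both words into blocks of length $m$, and align each block
of $V$ with the next block of $W$. The two blocks in each pair are independent,
so $\gamma_k(\rho)\ge\E[L_m]/m$ for every $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{robust}]
Let $\varepsilon=\frac13c_P\rho^2\sqrt{\log(1/\rho)}$. By Theorem~\ref{lower}
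and~\eqref{dual}, for large $n$ there is an edit-Lipschitz $F$ whose mean under
$P_\rho^n$ exceeds its mean under $(\mu\otimes\nu)^n$ by at least
$3\varepsilon n$. Accept when $F$ is above the midpoint of the two means. By
Lemma~\ref{mcd}, under either distribution $F$ is within $\varepsilon n/4$ of
its mean with probability tending to $1$. The edits change $F$ by at most
$\varepsilon n$, so this test tolerates error rate~$\varepsilon$.

Conversely, apply Theorem~\ref{upper} independently to consecutive segments of
length $\lceil\rho^{-4}\rceil$, with $\theta=h$ a constant multiple of
$\rho^2$, and resample the leftover symbols of $W$. By the law of large
numbers, with probability tending to $1$ the resulting independent pair
$(V,W')$ is within distance $C'_P\rho^2\sqrt{\log(1/\rho)}\,n$ of $(V,W)$. A
test that tolerates this error rate would have both to accept and to reject
$(V,W')$.
\end{proof}

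\end{document}
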